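# A SHARP THRESHOLD FOR CLOSING THE DUALITY GAP IN GAUSSIAN BOX CONSTRAINED QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of removing the entire duality gap of $\min\{x^TQx+2c^Tx \mid x\in[-1,1]^n\}$. Here $Q$ is symmetric, with zero diagonal and independent standard Gaussian entries above it, and $c$ is deterministic. The cost is governed by the single number $\rho=(2\pi n)^{-1/2}\sum_i\exp(-c_i^2/2n)$, which measures the density of small Lagrange multipliers. If $\rho\to0$, the semidefinite relaxation with the standard product inequalities is exact with high probability. If $\rho\to\infty$ and $\rho\le n^{1/2-\varepsilon}$, then with high probability sum-of-squares relaxations of degree $\rho^{\delta}$, for some constant $\delta>0$, leave a gap $\Omega(\rho^3)$, and branch-and-bound with these relaxations needs $2^{\Omega(\rho^2)}$ nodes. In the same range, the optimum can be found and certified with high probability in time $\exp(O(\rho^2\log^4n))$. We also show that in this range any method that closes the gap beats the eigenvalue bound for the Sherrington–Kirkpatrick problem in dimension $\Theta(\rho^2)$. If that task takes nearly exponential time, as conjectured, then for $|c_i|=\sqrt{\tau n\log n}$ and $0<\tau<1$ the exponent in the running time $\exp(n^{1-\tau+o(1)})$ is optimal.

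**Key words.** box constrained quadratic program, duality gap, semidefinite relaxation, sum of squares, branch-and-bound, average-case complexity

**AMS subject classifications.** 90C20, 90C22, 90C26, 68Q17

## 1. Introduction

This paper concerns the nonconvex program

$$(P)\qquad \min\{f(x)=x^TQx+2c^Tx \mid x\in[-1,1]^n\},$$

where $Q$ is symmetric, $Q_{ii}=0$, the entries $Q_{ij}$, $i<j$, are independent $N(0,1)$ variables, and $c\in\mathbb R^n$ is deterministic. Since $f$ is affine in each variable, some vertex is optimal. The Lagrangian dual of $(P)$ has the same value as the semidefinite programming (SDP) relaxation

$$(S)\qquad \min\{Q\bullet Y+2c^Ty \mid Y\succeq yy^T,\ Y_{ii}=1\}.$$

We write $(R)$ for $(S)$ strengthened by the product, or RLT, inequalities

$$1+sy_i+ty_j+stY_{ij}\ge0,\qquad i\ne j,\quad s,t\in\{-1,1\}.$$

Xia, Sun, Li, and Zheng [15] asked whether the bound $(S)$ can be improved, and recovered part of the duality gap by cell enumeration. Their improvement never exceeds the smallest positive optimal multiplier [15, Theorem 3.1]. This suggests that small multipliers are the real obstacle. We ask how many of them can be tolerated if the whole gap is to be removed.

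Polynomially solvable classes of box constrained programs are known under structural assumptions on $Q$; see [11] for recent results. Anstreicher [2] documented the strength of $(R)$ on random test problems. Burer and Ye [8] proved exactness of SDP relaxations for random programs with far fewer constraints than variables. For planted models, Bandeira [3] determined when the basic relaxation returns the planted vector. Coja-Oghlan [9] computed and certified minimum bisections that differ from the planted one, under a condition with an unspecified constant.

The case $c=0$ is the Sherrington–Kirkpatrick (SK) problem. Ghosh et al. [12] proved that sum-of-squares (SOS) relaxations of small polynomial degree do not improve its eigenvalue bound to leading order. Bandeira, Kunisky, and Wein [4] gave evidence that no efficient method does. These results do not locate the transition to exact solvability as $c$ grows. We will see that it is decided by a vanishing fraction of the variables.

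At a vertex $x$, stationarity forces the multipliers to be $-x_i(Qx+c)_i$. For a fixed vertex, the density at the origin of the components of $Qx+c$ is essentially

$$\rho=\frac1{\sqrt{2\pi n}}\sum_{i=1}^n\exp\Big(-\frac{c_i^2}{2n}\Big).$$

We prove that the transition occurs at $\rho\asymp1$.

If $\rho\to0$, then $(R)$ is exact with high probability (Theorem 3.1). In comparison, when $\|c\|_\infty=O(\sqrt{n\log n})$, exactness of $(S)$ is already lost at $\rho\asymp\sqrt{(\log n)/n}$ (Proposition 3.1).

If $\rho\to\infty$ and $\rho\le n^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$, we obtain three results.

- With high probability the gap can be closed in time $\exp(O(\rho^2\log^4n))$ (Theorem 5.1).
- With high probability it cannot be closed by SOS relaxations of degree $\rho^\delta$, even after branching into fewer than $2^{a\rho^2}$ faces, where $a,\delta>0$ are constants (Theorem 6.1).
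- Any algorithm that closes it yields, with polynomial overhead, a test that beats the SK eigenvalue bound in dimension $\Theta(\rho^2)$ (Theorem 6.2).

These theorems are unconditional. Only the running-time lower bound deduced from the last one uses a conjecture.

The main idea behind the lower bounds is to find a face of the box with about $4\rho^2$ free variables and two properties. First, its quadratic form is a fresh Gaussian matrix up to a perturbation of bounded rank. Second, its center is so good that a vertex of the face nearly attaining the eigenvalue bound would beat the global optimum. A certificate of optimality must therefore exclude such a vertex.

Section 2 collects Gaussian estimates, and section 3 treats $\rho\to0$. Section 4 reduces $(P)$ to a core of $O(\rho^2)$ variables. The algorithm is in section 5, the lower bounds are in section 6, and section 7 concludes.

We write $v(\cdot)$ for an optimal value and $e$ for the all-ones vector. The vector $x_S$ equals $x$ on $S$ and zero elsewhere. The $N(0,v)$ density is $\varphi_v$, with $\varphi=\varphi_1$, and $\Phi$ is the standard normal distribution function. We put $\ell=\sqrt{\log n}$. "W.h.p." means with probability tending to one, and $C$ is a constant that may change between lines. Algorithms use real arithmetic and may sample Gaussian variables. A *bounding algorithm* always returns a number that is at most $v(P)$. It *closes the gap* when it returns $v(P)$.

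## 2. Normalization and Gaussian estimates

From now on $\rho\le n^{1/2-\varepsilon}$, with $\varepsilon\in(0,1/2)$ fixed.

**2.1. Normalization.** Changing the signs of variables preserves the law of $Q$, so we assume $h:=-c\ge0$. Adding an independent $N(0,2)$ diagonal to $-Q$ gives a matrix $W$ from the Gaussian orthogonal ensemble (GOE). Put

$$H(x)=h^Tx+\tfrac12x^TWx,\qquad H^*=\max_{x\in\{-1,1\}^n}H(x).$$

On vertices, $f=\operatorname{Tr}W-2H$. For a vertex $x$, let $\lambda_i=x_i(h+Wx)_i$. Then

$$H(x)-H(x-2x_S)=2\sum_{i\in S}\lambda_i-2x_S^TWx_S.\tag{2.1}$$

**2.2. Norms and conditioning.** A GOE matrix of order $s$ has norm larger than $2\sqrt s+t$ with probability at most $2\exp(-t^2/4)$ [10]. By a union bound, a GOE matrix of order $N$ satisfies, with probability $1-O(N^{-3})$,

$$\|W\|\le3\sqrt N,\qquad \|W_{SS}\|\le6\sqrt{|S|\log(3N/|S|)}\quad\text{for all }S\ne\emptyset.\tag{2.2}$$

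The next fact follows from orthogonal invariance, one query at a time.

LEMMA 2.1 (see [5], [7]). *Observe $Wv_1,\dots,Wv_q$, where each $v_i$ depends only on earlier observations and independent randomness. Let $P$ project onto the orthogonal complement of the $v_i$. Given the observations, $W-PWP$ is known, and $PWP$ is distributed as $PGP$ for an independent GOE matrix $G$.*

LEMMA 2.2. *In at most three rounds, choose successively finer partitions of $\{1,\dots,n\}$ into at most five parts, starting with the trivial partition. In each round observe $We_S$ for every part $S$. Each partition may depend on earlier observations. Let $m$ be the smallest size of a part.*

*Then $W=G+E$, where $G$ is GOE and independent of the observations, and w.h.p. $\max|E_{ij}|\le C\ell/\sqrt m$. If $y\in[-2,2]^n$ has $k$ nonzero entries and depends only on the observations and independent randomness, then w.h.p.*

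$$\|Wy\|_\infty\le C\ell\,(\sqrt k+k/\sqrt m).\tag{2.3}$$

*Proof.* On an enlarged probability space, Lemma 2.1 gives $G$ with $PEP=0$. The projector $\Pi=I-P$ averages over the parts, and $E=\Pi E+E\Pi-\Pi E\Pi$. Hence

$$\max|E_{ij}|\le3\max_S\|(W-G)e_S\|_\infty/|S|.$$

Gaussian tails give $\|Ge_S\|_\infty\le C\ell\sqrt{|S|}$. We bound $\|We_S\|_\infty$ by Gaussian tails in the first round, and afterwards by (2.3) for the preceding round. This proves the bound on $E$. Together with $\|Gy\|_\infty\le C\ell\sqrt k$, it gives (2.3). ∎

After the first round alone,

$$E=\frac{we^T+ew^T}{n}-\frac{(e^Tw)\,ee^T}{n^2},\qquad w=We-Ge.\tag{2.4}$$

**2.3. The gradient at $e$.** Let $g=h+We$. We may write $g_i=h_i+\sqrt nZ_i+Z_0$ with independent standard normal $Z_0,\dots,Z_n$. W.h.p. $|Z_0|\le\ell$. Given $Z_0$, the $g_i$ are independent, so Chernoff bounds apply to the number of them in an interval. Let $p_i$ be the density of $h_i+\sqrt nZ_i$, and put

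$$\theta=150\sqrt{n/(\varepsilon\log n)},\qquad \Gamma=\tfrac12\sqrt{\varepsilon n\log n}.$$

LEMMA 2.3. (i) *We have*

$$\sum_i\sup_{|t|\le5\theta}p_i(t)\le C\rho+n^{-10},\qquad \sum_i\int_{-\infty}^0p_i\le2\rho\sqrt n.$$

*For $t=o(\theta)$, $\sum_ip_i(t)=(1+o(1))\rho+O(n^{-10})$.*

(ii) *W.h.p. at most $n^{1-\varepsilon/10}$ indices have $g_i<\Gamma$, and*

$$W\preceq\tfrac14\operatorname{diag}(|g|)+\theta I.\tag{2.5}$$

*Proof.* (i) If $h_i>10\ell\sqrt n$, then $p_i\le n^{-40}$ on $[-5\theta,5\theta]$. For the other indices use $p_i(t)/p_i(0)=\exp(th_i/n-t^2/2n)$ and $\sum_ip_i(0)=\rho$. The integral bound follows from $\Phi(-u)\le2\varphi(u)$ for $u\ge0$.

(ii) By the definition of $\rho$, at most $3n^{1-\varepsilon/2}$ indices have $h_i\le2\Gamma$. Each other index has $g_i<\Gamma$ with probability at most $2n^{-\varepsilon/8}$. Markov's inequality now bounds the size of $M=\{i\mid g_i<\Gamma\}$, and (2.2) gives $\|W_{MM}\|=o(\theta)$. Write $y=y_M+y'$. Then

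$$y^TWy\le o(\theta)\|y_M\|^2+6\sqrt n\|y_M\|\|y'\|+3\sqrt n\|y'\|^2\le\Big(o(\theta)+\frac{72n}\Gamma\Big)\|y_M\|^2+\Big(\frac\Gamma8+3\sqrt n\Big)\|y'\|^2.$$

This proves (2.5). ∎

## 3. Zero gap below the threshold

Our certificate treats large multipliers by semidefiniteness and small ones by the product inequalities.

LEMMA 3.1. *Let $x$ be a vertex, $T$ a set of indices, and $B$ its complement. Suppose that*

(a) $W_{BB}\prec\operatorname{diag}\big(\lambda_i-2\sum_{j\in T}|W_{ij}|\big)_{i\in B}$;

(b) *every nonempty $F\subseteq T$ contains an $i$ with $\lambda_i>2\sum_{j\in F}|W_{ij}|$.*

*Then $(x,xx^T)$ is the unique optimal solution of $(R)$. If $T=\emptyset$, the same holds for $(S)$.*

*Proof.* For feasible $(y,Y)$, put $D_{ij}=1-x_iy_i-x_jy_j+x_ix_jY_{ij}$. Then $D\succeq0$, and the product inequalities give $0\le D_{ij}\le D_{ii}$. The objective value of $(y,Y)$ minus $f(x)$ equals

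$$\sum_i\lambda_iD_{ii}-\sum_{i,j}W_{ij}x_ix_jD_{ij}.$$

Order the indices with $B$ first. Order $T$ by repeatedly extracting the index supplied by (b). Whenever $i$ or $j$ lies in $T$, bound $|D_{ij}|$ by the diagonal entry of the earlier index. By (a) and (b), the resulting lower bound is positive unless $D=0$. Finally, $D=0$ means $(y,Y)=(x,xx^T)$. ∎

THEOREM 3.1. *If $\rho\to0$, then w.h.p. $v(R)=v(P)$, and the unique optimal solution of $(R)$ is $(x,xx^T)$ for a vertex $x$.*

*Proof.* Let $T=\{i\mid |g_i|\le2\theta\}$. Let $y_i=-2$ if $g_i<-2\theta$, and $y_i=0$ otherwise. By Lemma 2.3, w.h.p. $|T|=o(\theta)$, the support of $y$ has size $o(\sqrt n)$, and $h_i\le10\ell\sqrt n$ on $T$. We seek $x=e+y+d$, with $d\in\{0,-2\}^n$ supported on $T$.

Use Lemma 2.2 with one round. W.h.p. $\|Wy\|_\infty=o(\theta)$ and

$$\max_i\sum_{j\in T}|W_{ij}|\le C(|T|+\log n)=o(\theta).$$

Thus, for every choice of $d$,

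$$\|h+Wx-g\|_\infty=o(\theta).\tag{3.1}$$

Outside $T$ we have $x_i=\operatorname{sign}g_i$ and $|g_i|-o(\theta)>|g_i|/4+\theta$. So (a) follows from (2.5).

For (b), condition on $G$, $Z_0$, $T$, and the $g_i$ with $i\notin T$. The remaining $g_i$ are independent. Their densities are at most $C/\theta$, by the ratio formula in the proof of Lemma 2.3.

Let $E^0$ be the matrix (2.4) with $g_T$ replaced by zero in $w=g-h-Ge$. Then $b=(G+E^0)y$ is fixed by the conditioning. Since $|E_{ij}-E^0_{ij}|\le6\theta/n$, w.h.p.

$$\|(E-E^0)y\|_\infty=o(1),\qquad |T|\max|E_{ij}|=o(1).$$

Consequently $(h+Wx)_i=g_i+b_i+(Gd)_i+o(1)$, uniformly in $i$ and $d$.

Choose $d$ to maximize $(g+b)^Td+\frac12d^TGd$. Optimality under a single flip gives $x_i(g+b+Gd)_i\ge-|G_{ii}|$ on $T$. If (b) fails for a set $F$ of size $k$, it follows that

$$|g_i+b_i+(Gd)_i|\le r_i:=1+2\sum_{j\in F}|G_{ij}|\qquad\text{for all }i\in F.\tag{3.2}$$

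We bound the probability of (3.2) by an isolation argument in the spirit of [6]. Fix $g_{T\setminus F}$ and one of the $2^k$ values of $d_F$. The best completion of $d_F$ is almost surely unique and does not depend on $g_F$. Hence (3.2) confines $g_F$ to a union of $2^k$ boxes with sides $2r_i$, and has conditional probability at most $(C/\theta)^k\prod_{i\in F}r_i$.

The matrix $G$ is independent of $(T,Z_0)$. Hölder's inequality and Gaussian concentration give $\mathbb E\prod_{i\in F} r_i\le\max_i\mathbb Er_i^k\le(Ck)^k$. The probability that (3.2) holds for some nonempty $F$ is therefore at most

$$\sum_{k\ge1}\binom{|T|}k\Big(\frac{Ck}\theta\Big)^k\le\sum_{k\ge1}\Big(\frac{C|T|}\theta\Big)^k=o(1).$$

Lemma 3.1 completes the proof. ∎

PROPOSITION 3.1. *Let $\rho\to0$. If $\rho\sqrt n/\ell\to0$, then w.h.p. $v(S)=v(P)$. If $\rho\sqrt n/\ell\to\infty$ and $\|c\|_\infty=O(\ell\sqrt n)$, then w.h.p. $v(S)<v(P)$.*

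*Proof.* In the first case $T=\emptyset$ w.h.p., and Lemma 3.1 applies to $(S)$.

In the second case, Lemma 2.3 gives w.h.p. an index with $g_i=o(\theta)$. By (3.1), $\lambda_i=o(\theta)$ at the optimal vertex. A zero gap would imply $A=\operatorname{diag}(\lambda)-W\succeq0$, by the saddle point conditions [15, Lemma 2.3]. But then

$$n/2\le\sum_jA_{ij}^2\le A_{ii}\|A\|=o(\theta)\,O(\ell\sqrt n)=o(n),$$

a contradiction. ∎

## 4. Reduction to a core problem

In sections 4–6 we assume $\rho\to\infty$. Put $t_j=2^j\rho$. Let $J$ be the largest integer with $t_J\le\sqrt n/\log n$, so that $2^J\ge n^{\varepsilon/2}$. We fix variables as follows.

1. Set $x^{(J)}_i=\operatorname{sign}g_i$ if $|g_i|>t_J$, and $x^{(J)}_i=0$ otherwise.
2. Given $x^{(j)}$, let $T_j$ be its zero set and let $h^{(j)}=h+Wx^{(j)}$. Obtain $x^{(j-1)}$ by assigning $\operatorname{sign}h^{(j)}_i$ to every $i\in T_j$ with $|h^{(j)}_i|>t_{j-1}$.
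3. Stop at a large constant level $j_*$. Replace the remaining zeros by ones, and call the resulting vertex $\bar x$.

The numbers $\lambda_i$ now refer to $\bar x$. Constants that may depend on $j_*$ are written $C_*$.

Level $j$ is *regular with error $\eta$* if two conditions hold. First, $1.9\rho t_j\le|T_j|\le2.1\rho t_j$. Second, in the grid of mesh $\delta_j=2^{j/3}\rho$, each cell contained in $[-\frac34t_j,\frac34t_j]$ holds $(1\pm\eta)\rho\delta_j$ of the numbers $h^{(j)}_i$, $i\in T_j$.

We use the following smoothing estimate. Suppose an interval $I$ is a union of cells of length $\delta$, each holding $(1\pm\eta)\rho\delta$ points $b_i$, where $\eta\le 1$. Since $\varphi_v$ has total variation $O(v^{-1/2})$,

$$\Big|\rho^{-1}\sum_{b_i\in I}\varphi_v(t-b_i)-\int_I\varphi_v(t-u)\,du\Big|\le\eta+C\delta/\sqrt v.\tag{4.1}$$

**4.1. The first two steps.** The vector $g$ uses every entry of $W$. The next lemma restores independence. Let $U=T_{J-1}$, and let $W'$ be $W$ with its $U\times U$ block replaced by a fresh GOE block.

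LEMMA 4.1. *The law of $W'$ is within $o(1)$ of the GOE in total variation. W.h.p. the procedure gives the same $x^{(J)}$ and $x^{(J-1)}$ for $W'$ as for $W$, level $J-1$ is regular with error $o(1)$, and for $W'$ we have*

$$\lambda_i\ge|g_i|-o(t_J)\ge t_J/4\qquad(i\notin U).\tag{4.2}$$

*Proof.* By Lemma 2.3, w.h.p. every interval $I\subseteq[-2t_J,2t_J]$ of length at least $\delta_J/4$ holds $(1+o(1))\rho|I|$ of the $g_i$. Also, $x^{(J)}-e$ has at most $C\rho\sqrt n$ nonzero entries. By (2.3) with one round,

$$\|h^{(J)}-g\|_\infty\le\omega:=C\ell^22^{J/2}\rho=o(t_J).$$

In Lemma 2.2, take the level sets of $x^{(J)}$ in round two and the joint level sets of $x^{(J)},x^{(J-1)}$ in round three. W.h.p. all parts have size at least $\rho t_J/4$. Hence any given $y\in[-2,2]^n$ that is supported on $T_J$, and is determined by these observations and the fresh block, satisfies w.h.p.

$$\|Wy\|_\infty\le\omega.\tag{4.3}$$

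Replacing the block leaves $g_i$ unchanged for $i\notin U$. For $i\in U$ it changes $g_i$ by $O(\omega)$, by (4.3) with $y=e_U$ and Gaussian tails for the new block. Since $|g_i|\le t_J/2+\omega$ on $U$, the vector $x^{(J)}$ is unchanged. So are $h^{(J)}$, $x^{(J-1)}$, $h^{(J-1)}$, and $U$.

For a fixed set $S$, let $W^S$ be $W$ with its $S\times S$ block resampled. The pair $(W,W^S)$ is exchangeable, so the two matrices have the same law on the event $U(W)=U(W^S)=S$. Summing over $S$ bounds the total variation distance by $\mathbb P(U(W')\ne U(W))=o(1)$.

Rows outside $U$ are the same in $W$ and $W'$. For those indices, $|g_i|\ge t_J/2-\omega$ and $\bar x_i=\operatorname{sign}g_i$. Thus (4.3) with $y=\bar x_{T_J}$ gives (4.2).

It remains to prove regularity. The size of $U$ is $(1+o(1))\rho t_J$. Let $\tilde x_i=\operatorname{sign}g_i$ if $|g_i|>t_J/2$, and $\tilde x_i=0$ otherwise. This vector differs from $x^{(J-1)}$ in at most $C\rho\omega$ places, so (2.3) gives

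$$\|W(x^{(J-1)}-\tilde x)\|_\infty\le C\ell\sqrt{\rho\omega}=o(\delta_J).$$

The vector $z=\tilde x-e$ depends only on $g$. In the one-round decomposition, $\|Ez\|_\infty\le C\ell\rho=o(\delta_J)$, and $Gz$ has conditional covariance $\|z\|^2I+zz^T$. Hence, uniformly in $i$,

$$h^{(J-1)}_i=g_i+\|z\|Z_i'+o(\delta_J),$$

where the $Z'_i$ are independent standard normal variables, independent of $g$. Here $\|z\|^2\ge\rho t_J/2$ and $\ell\|z\|=o(t_J)$. Apply (4.1) to the $g_i$, and then Chernoff bounds to slightly enlarged and slightly shrunken cells. This gives the required counts. All indices counted lie in $U$, because $\|h^{(J-1)}-h^{(J)}\|_\infty\le\omega$. ∎

We henceforth work with $W'$ and rename it $W$. The later steps down to level $j$ do not read the block $T_j\times T_j$. Thus, for $j<J$, this block is exactly GOE given the history and all other entries.

**4.2. The later steps.** For $j_*<j<J$, put $A_j=T_j\setminus T_{j-1}$. Let $A_J$ be the complement of $U$. Define

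$$R_j=\sum_{i\in A_j}(t_j/4-\lambda_i)_+.$$

By (4.2), $R_J=0$ w.h.p.

LEMMA 4.2. *If $j_*$ is large, then w.h.p. every level $j_*\le j<J$ is regular with error $o(1)+C2^{-j/12}$, each block $W_{T_jT_j}$ satisfies (2.2), and $R_j\le2^{1-j}\rho^3$ for $j>j_*$.*

*Proof.* Suppose level $j$ is regular with error $\eta_j\le0.01$. Counting cells gives the required bounds on $|T_{j-1}|$. In particular, $|A_j|\asymp2^j\rho^2$.

On $T_{j-1}$, the increments $h_i^{(j-1)}-h_i^{(j)}$ are conditionally independent $N(0,|A_j|)$ variables. By (4.1), the intensity of the new points on $[-\frac34t_{j-1},\frac34t_{j-1}]$ is $\rho$, up to relative error $\eta_j+C2^{-j/6}$. This includes the boundary terms, which are exponentially small in $2^j$.

A cell count deviates from its mean by a relative amount $2^{-j/12}$ with probability at most $2\exp(-\rho^22^{j/6}/C)$. These probabilities sum to $o(1)$ over all cells and levels. So $\eta_{j-1}\le\eta_j+C2^{-j/12}$, and regularity follows by induction. The failure probabilities in (2.2) also sum to $o(1)$.

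Now write $A=A_j$ and $T=T_{j-1}$. For $i\in A$ we have $\lambda_i\ge t_j/2-|\xi_i|$, where

$$\xi=W_{AA}\bar x_A+W_{AT}\bar x_T.$$

Condition on the history up to the choice of $A$, on $z=W_{TA}\bar x_A$, and on $W_{TT}$. These data determine $\bar x$. The vector $\xi$ is then Gaussian, with covariance at most $2|T_j|I$ and mean $\bar x_A(z^T\bar x_T)/|A|$. By (2.2) we may restrict to $\|z\|\le3|T_j|$. The entries of the mean are then at most $C2^{j/2}\rho\le t_j/8$.

Consequently $\sum_{i\in A}(|\xi_i|-t_j/4)_+$, which dominates $R_j$, has conditional mean at most

$$C|T_j|^{3/2}\exp(-2^j/C)\le2^{-j}\rho^3.$$

By the Gaussian Poincaré inequality, its variance is at most $C|T_j|^2\exp(-2^j/C)\le8^{-j}\rho^4$. Chebyshev's inequality gives failure probability at most $2^{-j}\rho^{-2}$, and these probabilities sum to $o(1)$. ∎

**4.3. Localization.** Call $b\in\mathbb R^N$ *$(L,\eta)$-flat* if $L\rho^2\le N\le3L\rho^2$, $\sum_ib_i^4\le N(2L\rho)^4$, and

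$$\Big|\sum_i\varphi_v(t-b_i)-\rho\Big|\le\eta\rho\qquad\text{for }|t|\le L\rho/2,\quad N/2\le v\le N.$$

PROPOSITION 4.1. (i) *W.h.p. $\sum_i(-\lambda_i)_+\le C_*\rho^3$, and every set $S$ of size $s$ satisfies*

$$\sum_{i\in S}\lambda_i\ge\frac s8\min\Big\{\frac s{6\rho},t_J\Big\}-C_*\rho^3.\tag{4.4}$$

(ii) *Let $\eta>0$. For every sufficiently large fixed $j$, w.h.p. the restriction of $h^{(j)}$ to $T_j$ is $(2^j,\eta)$-flat, and some vertex agreeing with $x^{(j)}$ outside $T_j$ has value at least $H^*-0.01\rho^3$.*

*Proof.* (i) By (2.2) at level $j_*+1$, we have $\sum_{i\in T_{j_*}}|\lambda_i|\le C_*\rho^3$. Put $s_j=|S\cap A_j|$. Lemma 4.2 gives the first claim, and also

$$\sum_{i\in S}\lambda_i\ge\frac14\sum_{j>j_*}t_js_j-C_*\rho^3.$$

If $s<2|T_{j_*}|$, then (4.4) holds after increasing $C_*$. Otherwise take the largest $m<J$ with $|T_m|\le s/2$. At least half of $S$ lies outside $T_m$. Either $m=J-1$, or $t_{m+1}\ge s/(6\rho)$. Thus

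$$\sum_{j>j_*}t_js_j\ge\frac s2\min\Big\{\frac s{6\rho},t_J\Big\},\tag{4.5}$$

which proves (4.4).

(ii) The density condition follows from regularity and (4.1). The fourth-moment condition holds because each $h_i^{(j)}$ is a number of modulus at most $t_j$ plus an independent $N(0,|A_{j+1}|)$ variable.

Let $\bar x-2\bar x_S$ be optimal. By (2.1), $\sum_S\lambda_i\le s\|W_{SS}\|$. Suppose that $s>6\rho t_J$. Then (4.4) and (2.2) force $s\ge n/(C\log^3n)$. By Lemma 2.3(ii) and (4.2), half of $S$ has $\lambda_i\ge\Gamma/2$. Hence $\sum_S\lambda_i>3s\sqrt n$, a contradiction. Therefore $s\le6\rho t_J$.

For $j<J$, let $H_j$ be the value of $\bar x$ with the signs on $S\cap T_j$ reversed, and let $H_J=H^*$. Put $\bar s=\max\{s,\rho^2\}$. For $j_*<j<J$, (2.2) bounds the norm of the block on $S\cap T_j$ by $C\sqrt{j\bar s}$. So (2.1) gives

$$H_j-H_{j-1}\le-\tfrac12t_js_j+2R_j+C\bar s\sqrt{js_j}\le-\tfrac14t_js_j+2R_j+Cj2^{-j}\bar s^2/\rho.\tag{4.6}$$

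For $j=J$ the same holds with last term $C\bar s^2(\log n)/t_J=o(\bar s^2/\rho)$.

We also have $H_{j_*}-H(\bar x)\le C_*\rho^3$ and $H^*\ge H(\bar x)$. If $s\ge2|T_{j_*}|$, summing (4.6) and using (4.5) yields

$$\frac{s^2}{48\rho}\le\big(Cj_*2^{-j_*}+o(1)\big)\frac{s^2}\rho+C_*\rho^3.$$

For $j_*$ large, it follows in all cases that $s\le C_*\rho^2$. Summing (4.6) over the levels above $j$ now gives $H^*-H_j\le(C_*j2^{-j}+o(1))\rho^3$. ∎

From now on $j_*$ is fixed and is absorbed in $C$.

## 5. Computation of the optimal value

THEOREM 5.1. *Let $\rho\to\infty$ and $\rho\le n^{1/2-\varepsilon}$. There is a bounding algorithm with running time $\exp(O(\rho^2\log^4n))$ that w.h.p. closes the gap and returns an optimal vertex.*

*Proof.* Sample the diagonal of $W$, compute $\bar x$, and put $d=\lceil\rho^2\log^3n\rceil$. By enumeration, find the best vertex within Hamming distance $d$ of $\bar x$, and compute

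$$\mu=\max_{|S|=d}\frac{-\bar x_S^TQ\bar x_S}{d(d-1)}.$$

For each $s>d$, check that at least one of the following holds:

(a) The sum of the $s$ smallest numbers $\lambda_i-W_{ii}$ is at least $\mu s(s-1)$.

(b) Inequality (2.5) holds, and the sum of the $s$ smallest numbers $\lambda_i-|g_i|/4-\theta$ is nonnegative.

If all checks succeed, return the best vertex found and its value. Otherwise return a trivial lower bound. The running time is $n^{O(d)}$.

Averaging over $d$-subsets gives $-\bar x_S^TQ\bar x_S\le\mu s(s-1)$ whenever $|S|=s>d$. By (2.1), either check therefore proves that no vertex at distance $s$ is better than $\bar x$. So the output is always valid.

We show that the checks succeed w.h.p. If $|g_i|\ge4\theta$, the number in (b) is at least $\theta$, by (4.2). There are at most $C\rho\theta$ other indices, and each contributes at least $-2\theta-(-\lambda_i)_+$. By Proposition 4.1(i), check (b) succeeds for all $s\ge C'\rho\theta$, with a suitable constant $C'$.

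For $d<s<C'\rho\theta$ we have $t_J\ge s/(C\rho\ell)$. By (4.4) and $\max|W_{ii}|\le C\ell$, the sum in (a) is at least $s^2/(C\rho\ell)$. On the other hand, (2.2) gives $\mu\le C\ell/\sqrt d\le C/(\rho\ell^2)$. Thus (a) succeeds. ∎

## 6. Lower bounds above the threshold

Put $k=\lfloor3.999\rho^2\rfloor$, so that $k^{3/2}\ge7.996\rho^3$ for large $n$.

**6.1. A face with a good center.** The next lemma is the main step. Its point is that $7.97\rho^3$ is less than $k^{3/2}$, the asymptotic eigenvalue bound for $\frac12u^TMu$ when $M$ is GOE of order $k$ and $u$ is a vertex.

LEMMA 6.1. *There are $L_0$ and $\eta>0$ with the following property. Fix $L\ge L_0$. Let $b\in\mathbb R^N$ be $(L,\eta)$-flat, let $W$ be GOE of order $N$, and put $H_b(x)=b^Tx+\frac12x^TWx$. A polynomial-time randomized procedure, which reads $W$ only through a bounded number of matrix–vector products, finds w.h.p. a point $x\in\{-1,0,1\}^N$ with exactly $k$ zeros such that*

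$$\max_{\{-1,1\}^N}H_b\le H_b(x)+7.97\rho^3.$$

*The probability estimate is uniform in $b$.*

*Proof.* It suffices to argue along subsequences. We may therefore assume that $N/\rho^2\to\nu$, and that the empirical law of $b/\rho$ converges in quadratic Wasserstein distance to the law of a variable $y$. Write $\langle\cdot\rangle=\nu\,\mathbb E(\cdot)$, and let $Z$ be an independent standard normal variable.

For $\nu/2\le v\le\nu$, flatness says that $y+\sqrt vZ$ has density $1\pm\eta$ on $[-L/2,L/2]$ under $\langle\cdot\rangle$. Let $F(v)=\langle|y+\sqrt vZ|\rangle$. Its derivative is this density at zero, so

$$F'(v)=1\pm\eta.\tag{6.1}$$

Below, $\approx$ denotes an error that can be made arbitrarily small, uniformly in $b$. We choose the auxiliary objects $\psi,w,q,\chi$ first, then $\eta$ and $L_0$, and then, for the given $L$, the integer $p$.

*Step 1: an upper bound on the maximum.* We use Guerra's one-step bound [13], in the Poisson form of [1]. Put $\Delta=9\rho^2/4$. Let $(\pi_\alpha)$ be a Poisson process with intensity $\exp(-t/\sqrt\Delta)\,dt$. Set $q_{\alpha\beta}=N$ if $\alpha=\beta$, and $q_{\alpha\beta}=N-\Delta$ otherwise.

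Take a centered Gaussian family $Y_\alpha$ with covariance $q_{\alpha\beta}^2/2$, and independent standard normal vectors $\zeta,\zeta_\alpha$. For vertices $x$, consider the two processes

$$\tfrac12x^TWx+Y_\alpha,\qquad x^T\big(\sqrt{N-\Delta}\,\zeta+\sqrt\Delta\,\zeta_\alpha\big).$$

Their variances agree. The covariance of the first exceeds that of the second by $(x^Tx'-q_{\alpha\beta})^2/2$. After adding $b^Tx+\pi_\alpha$ to both, Slepian's inequality shows that the first has the smaller expected maximum.

For independent identically distributed marks $X_\alpha$, the Poisson mapping theorem gives

$$\mathbb E\max_\alpha(\pi_\alpha+X_\alpha)=\mathbb E\max_\alpha\pi_\alpha+\sqrt\Delta\log\mathbb E\exp(X_1/\sqrt\Delta).$$

Apply this to both maxima, conditionally on the parts that do not depend on $\alpha$. With $B_i=|b_i+\sqrt{N-\Delta}\,Z|$, we obtain

$$\mathbb E\max H_b\le\sum_i\mathbb E\Big[B_i+\sqrt\Delta\,\kappa(B_i/\sqrt\Delta)\Big]+\tfrac14\Delta^{3/2},\tag{6.2}$$

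where

$$\kappa(u)=\log\mathbb E\exp|u+Z|-u-\tfrac12=\log\big(\Phi(1+u)+\exp(-2u)\Phi(1-u)\big).$$

The function $\kappa$ is convex and nonnegative. It satisfies the following upper bounds.

| $u$ | 0 | 0.25 | 0.5 | 0.75 | 1 | 1.25 | 1.5 |
|---|---|---|---|---|---|---|---|
| $\kappa(u)\le$ | 0.521 | 0.311 | 0.172 | 0.090 | 0.044 | 0.021 | 0.010 |

By convexity, the trapezoidal rule gives $\int_0^{1.5}\kappa\le0.226$. For $u\ge1.5$ we have $\kappa(u)\le\Phi(-1/2)\exp(-2u)$, which contributes at most $0.008$. Hence $2\int_0^\infty\kappa<0.47$.

The maximum has standard deviation $O(N)=o(\rho^3)$. Moreover, $-\frac94(1-0.47)+\frac{27}{32}=-0.34875$. For small $\eta$ and large $L$, (6.1) and (6.2) therefore show that w.h.p.

$$\max H_b\le(F(\nu)-0.348)\rho^3.\tag{6.3}$$

*Step 2: state evolution.* We use [14, Proposition 2.1], which extends [5], [7], in the following rescaled form. Let $u^0$ be an independent standard normal vector. Let $f_t$ be smooth Lipschitz functions, applied coordinatewise to $(b/\rho,u^0,\dots,u^t)$, and define

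$$u^{t+1}=\rho^{-1}Wf_t-\sum_{j=1}^t\Big(\rho^{-2}\sum_{i=1}^N(\partial_{u^j}f_t)_i\Big)f_{j-1}.$$

For fixed $t$, the empirical law of $(b/\rho,u^0,\dots,u^t)$ converges in probability, in quadratic Wasserstein distance, to the law of $(y,U^0,\dots,U^t)$. Here $(U^j)_{j\ge1}$ is centered Gaussian and independent of $(y,U^0)$, and $\mathbb EU^{i+1}U^{j+1}=\langle f_if_j\rangle$.

Take the inner product of the iteration with $f_t$. Gaussian integration by parts then gives

$$\rho^{-3}H_b(f_t)\longrightarrow\langle yf_t\rangle+\sum_{j=1}^t\langle\partial_{u^j}f_t\rangle\langle f_tf_{j-1}\rangle.\tag{6.4}$$

The parameters $s/\nu$ and $\sigma$ below are computed from the empirical law of $b$. We may assume that they converge. Our functions have bounded first and second derivatives, so replacing these parameters by their limits does not affect the conclusions.

*Step 3: a fractional point.* Let $\psi_0$ be the odd function equal to $0$ on $[0,1]$, to $(t-1)/2$ on $[1,3]$, and to $1$ on $[3,\infty)$. Integrating over $\mathbb R$ gives

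$$\int(\psi_0')^2=1,\qquad\int(1-\psi_0^2)=\tfrac{14}3,\qquad\int|t|(1-|\psi_0|)=\tfrac{13}3,\qquad\int(1-|\psi_0|)=4.$$

A slight dilation and mollification gives a smooth odd $\psi$ with $\int(\psi')^2<1$ and almost the same other three integrals.

By the intermediate value theorem, there is $s\in[\nu/2,\nu]$ with $s=\langle\psi(y+\sqrt sZ)^2\rangle$. It satisfies $\nu-s\approx14/3$. Take

$$f_0=\sqrt{s/\nu},\qquad f_t=\psi(y+U^t)\quad(1\le t<p),$$

and put $\gamma=y+U^p$. Then $U^1,\dots,U^p$ all have variance $s$.

Expand in Hermite polynomials and use $1-r^m\le m(1-r)$ for $|r|\le1$. For $2\le t\le p$ this gives

$$\big\langle(\psi(y+U^t)-\psi(y+U^{t-1}))^2\big\rangle\le\big\langle\psi'(y+\sqrt sZ)^2\big\rangle\,\mathbb E(U^t-U^{t-1})^2.$$

For $t<p$, the left side equals $\mathbb E(U^{t+1}-U^t)^2$. The factor on the right is bounded away from one when $\eta$ is small. Hence $\langle\psi(\gamma)f_{p-1}\rangle\to s$ as $p\to\infty$. Also, by (6.1),

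$$\langle\gamma\psi(\gamma)\rangle=F(s)-\langle|\gamma|(1-|\psi(\gamma)|)\rangle\approx F(\nu)-9.\tag{6.5}$$

*Step 4: correlated rounding.* Put $a(t)=\varphi(\Phi^{-1}(|\psi(t)|))$, with value zero when $|\psi(t)|\in\{0,1\}$. Let $w$ be a smooth compactly supported approximation of $a$. Let $\chi$ be a smooth odd truncation of the identity. Set $\sigma^2=\langle w(\gamma)^2\rangle\,\mathbb E\chi(Z)^2$.

Continue the iteration with

$$z^0=U^0,\qquad f_{p+j}=w(\gamma)\chi(z^j),\qquad z^{j+1}=U^{p+j+1}/\sigma\qquad(0\le j<q).$$

Since $\chi$ is odd, induction shows that each new $f_{p+j}$ is orthogonal to all earlier functions. Thus $z^0,\dots,z^q$ are independent standard normal variables, independent of $(y,U^1,\dots,U^p)$. The use of such orthogonal increments comes from [14].

Let $\xi=(z^0+\dots+z^q)/\sqrt{q+1}$, and define

$$X=\operatorname{sign}(\gamma)\,\mathbf 1\big\{\operatorname{sign}(\gamma)\,\xi>\Phi^{-1}(1-|\psi(\gamma)|)\big\}.$$

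Conditionally on $(y,U^1,\dots,U^p)$, the means of $X$ and $X\xi$ are $\psi(\gamma)$ and $a(\gamma)$. Let $x$ be the corresponding coordinatewise function of the iterates.

Apply (6.4) to smooth approximations of $X$ and integrate by parts. We may pass to the limit because $X$ is bounded and almost everywhere continuous, and $\|W\|=O(\rho)$. The result is

$$\rho^{-3}H_b(x)\longrightarrow\langle yX\rangle+\frac{\langle XU^p\rangle\langle Xf_{p-1}\rangle}s+\frac1\sigma\sum_{j=1}^q\langle Xz^j\rangle\langle Xf_{p+j-1}\rangle.$$

By Step 3, the first two terms add up to approximately $F(\nu)-9$. Since $\langle Xz^j\rangle=\langle a(\gamma)\rangle/\sqrt{q+1}$, for large $q$ the last term is approximately

$$\langle a(\gamma)\rangle\langle a(\gamma)^2\rangle^{1/2}\approx\Big(4\int\varphi^2\Big)\Big(4\int\varphi^3\Big)^{1/2}=\frac2{\sqrt\pi}\Big(\frac2{\pi\sqrt3}\Big)^{1/2}>0.684.$$

Thus w.h.p. $H_b(x)\ge(F(\nu)-8.317)\rho^3$.

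The number of zeros of $x$, divided by $\rho^2$, tends to $\langle1-|\psi(\gamma)|\rangle\approx4$. Give independent random signs to all but $k$ of the zeros. W.h.p. this changes $H_b$ by $o(\rho^3)$. Since $8.317-0.348<7.97$, comparison with (6.3) proves the lemma. ∎

**6.2. Embedding an SK instance.** Given a symmetric $k\times k$ matrix $M$, we construct an instance of $(P)$ with the prescribed linear term.

1. Sample the matrix $W'$ of Lemma 4.1. Fix variables down to a constant level $j$ that is large enough for Proposition 4.1 and Lemma 6.1. Let $K=T_j$, and let $W_K$ be the core block.
2. Apply Lemma 6.1 to $W_K$ and the restriction of $h^{(j)}$ to $K$. Together with $x^{(j)}$, this gives $x\in\{-1,0,1\}^n$ with zero set $T\subseteq K$ of size $k$. Let $P$ project onto the orthogonal complement of the query vectors.
3. Sample a GOE matrix $G$ on $K$. Replace its $T\times T$ block by $\Sigma M\Sigma$, where $\Sigma$ is a diagonal matrix of independent random signs.
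4. Replace $W_K$ by $\widehat W_K=W_K+P(G-W_K)P$.

Call the resulting matrix and objective $\widehat W$ and $\widehat H$. The construction takes polynomial time. It aborts if step 2 does not produce $k$ zeros, which has probability $o(1)$.

LEMMA 6.2. (i) *If $M$ is GOE, then the law of $\widehat W$ is within $o(1)$ of the GOE in total variation, and w.h.p.*

$$\widehat H^*\le\widehat H(x)+7.98\rho^3.$$

(ii) *Fix $M$ with $\|M\|\le3\sqrt k$, and fix $X\succeq0$ of order $k$ with unit diagonal. W.h.p., uniformly in $M$ and $X$, we have $\|\widehat W_K\|\le C\rho$ and*

$$\widehat W_{TT}\bullet\Sigma X\Sigma=M\bullet X+o(\rho^3).$$

*Proof.* (i) In this case $G$ is GOE and independent of steps 1 and 2. By Lemma 2.1, the pair $(\widehat W,x)$ has the same law as $(W',x)$. Now apply Lemma 4.1, Proposition 4.1(ii), and Lemma 6.1.

(ii) W.h.p. $\|W_K\|$ and $\|G\|$ are $O(\rho)$. The matrix $D=\widehat W_K-G$ then has norm $O(\rho)$, and $PDP=0$. Put $\Pi=I-P$, and extend $\tilde X=\Sigma X\Sigma$ by zeros to $K$. Since $D=\Pi D+PD\Pi$, the Cauchy–Schwarz inequality gives

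$$|D\bullet\tilde X|\le2\|D\|\sqrt{k\,(\Pi\bullet\tilde X)}.$$

Averaging over $\Sigma$ gives $\mathbb E(\Pi\bullet\tilde X)\le\operatorname{Tr}\Pi=O(1)$. Markov's inequality finishes the proof. ∎

**6.3. Relaxations and branch-and-bound.** A *pseudoexpectation of degree $D$* is a linear functional $\mathcal L$ on polynomials of degree at most $D$ that satisfies $\mathcal L1=1$, is nonnegative on squares, and respects the identities $x_i^2=1$. The *degree-$D$ SOS bound* on a face of the box is the minimum of $\mathcal Lf$ over those $\mathcal L$ that also respect the equations of the face. For $D\ge4$ it is at least as strong as $(R)$.

We use the following result of Ghosh et al. [12, Theorem 1.2]. There is $\delta>0$ such that, for $M$ GOE of order $k$, w.h.p. some pseudoexpectation of degree $k^\delta$ satisfies $\mathcal L(u^TMu)\ge(2-o(1))k^{3/2}$.

THEOREM 6.1. *Let $\rho\to\infty$ and $\rho\le n^{1/2-\varepsilon}$. There are constants $a,\delta>0$ such that the following holds w.h.p. Every family of fewer than $2^{a\rho^2}$ faces that covers the vertices of the box contains a face whose SOS bound of degree $\lfloor\rho^\delta\rfloor$ is at most $v(P)-\rho^3/50$.*

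*In particular, this relaxation of $(P)$ has gap at least $\rho^3/50$. Branch-and-bound that fixes variables to $\pm1$ and uses these bounds needs at least $2^{a\rho^2}$ leaves, under any branching rule.*

*Proof.* By Lemma 6.2(i), it suffices to consider $\widehat W$ with $M$ GOE. Take $\mathcal L$ from [12]. Symmetrize it under $u\mapsto-u$, and put $X=\mathcal L(uu^T)$. We identify vectors of length $k$ with vectors supported on $T$. By Lemma 6.2, w.h.p.

$$\mathcal L\,\widehat H(x+\Sigma u)=\widehat H(x)+\tfrac12\widehat W_{TT}\bullet\Sigma X\Sigma\ge\widehat H^*+0.015\rho^3.\tag{6.6}$$

Consider any family as in the statement. One of its faces contains at least a fraction $2^{-a\rho^2}$ of the $2^k$ vertices that agree with $x$ outside $T$. This face is consistent with $x$ outside $T$, and it fixes a set $F\subseteq T$ of at most $a\rho^2$ coordinates.

Overwrite the coordinates of $x+\Sigma u$ in $F$ by their prescribed values. This gives a pseudoexpectation on the face. The value in (6.6) changes by at most

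$$\|(h+\widehat Wx)_K\|\sqrt{|F|}+2\|\widehat W_K\|\sqrt{k|F|}\le C\sqrt a\,\rho^3.$$

Here flatness and Lemma 6.2(ii) give $\|(h+\widehat Wx)_K\|\le C\rho^2$. For small $a$, the value remains at least $\widehat H^*+0.01\rho^3$. Since $f=\operatorname{Tr}\widehat W-2\widehat H$ modulo the identities $x_i^2=1$, the theorem follows. ∎

**6.4. Arbitrary bounding algorithms.** An *SK test* is a randomized algorithm on symmetric $k\times k$ matrices with two properties. It accepts a GOE matrix with probability $1-o(1)$. It accepts any matrix with

$$\max_{u\in\{-1,1\}^k}u^TMu\ge1.998\,k^{3/2}\tag{6.7}$$

with probability $o(1)$, uniformly over such matrices. For a GOE matrix, the eigenvalue bound on this maximum is $(2+o(1))k^{3/2}$, so an SK test beats that bound.

THEOREM 6.2. *Let $\rho\to\infty$ and $\rho\le n^{1/2-\varepsilon}$. Suppose a bounding algorithm runs in time $t(n)$ and w.h.p. returns at least $v(P)-\rho^3/100$. Then, given $c$, there is an SK test in dimension $k=\lfloor3.999\rho^2\rfloor$ with running time $t(n)+n^{O(1)}$.*

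*Proof.* Reject if $\|M\|>3\sqrt k$ or if the construction aborts. Otherwise run the algorithm on the instance defined by $\widehat W$, and convert its output into an upper bound $B\ge\widehat H^*$. Accept exactly when

$$B\le\widehat H(x)+7.985\rho^3.$$

If $M$ is GOE, Lemma 6.2(i) gives w.h.p. both $B\le\widehat H^*+0.005\rho^3$ and $\widehat H^*\le\widehat H(x)+7.98\rho^3$. So the test accepts.

If $u$ witnesses (6.7), apply Lemma 6.2(ii) with $X=uu^T$. Averaging over the two vertices $x\pm\Sigma u$ gives, w.h.p.,

$$B\ge\widehat H(x)+0.999\,k^{3/2}-o(\rho^3)>\widehat H(x)+7.985\rho^3.$$

So the test rejects. ∎

By the reduction in [4], an SK test would detect a negative spike in a Wishart model below its spectral threshold. The low-degree analysis in that paper supports the following conjecture, which remains unproved.

**(SK)** For no $\alpha<1$ is there an SK test with running time $\exp(O(k^\alpha))$.

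*Example 6.1.* Let $|c_i|=\sqrt{\tau n\log n}$ for all $i$, with $\tau>0$ fixed. Then $\rho=n^{(1-\tau)/2}/\sqrt{2\pi}$, and w.h.p. the following statements hold.

| Range | Closing the gap |
|---|---|
| $\tau\ge2$ | $(S)$ is exact. |
| $1<\tau<2$ | $(S)$ has a positive gap, and $(R)$ is exact. |
| $0<\tau<1$ | SOS of degree $n^{\Omega(1)}$ has a gap, and branch-and-bound with it needs $\exp(\Omega(n^{1-\tau}))$ leaves. The algorithm of section 5 closes the gap in time $\exp(n^{1-\tau+o(1)})$. |

Under (SK), for $0<\tau<1$ and $\beta<1-\tau$, no bounding algorithm closes the gap w.h.p. in time $\exp(n^\beta)$. If $\tau$ is allowed to depend on $n$, Theorems 3.1 and 6.1 locate the transition in the window $c_i^2/n=\log n+O(1)$.

## 7. Conclusions

For a zero-diagonal Gaussian quadratic term and $\rho\le n^{1/2-\varepsilon}$, the density $\rho$ of small multipliers decides whether a relaxation of fixed degree can remove the duality gap. The product inequalities suffice when $\rho\to0$, and no fixed SOS degree suffices when $\rho\to\infty$. Beyond the threshold, certifying optimality is at least as hard as beating the SK eigenvalue bound on $\Theta(\rho^2)$ variables. It can be done in time exponential in $\rho^2$, up to logarithmic factors in the exponent.

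We have not determined the probability of exactness when $\rho$ tends to a positive constant, and the proofs do not cover $\rho=n^{1/2-o(1)}$. The running-time lower bound for arbitrary algorithms depends on (SK). It concerns certification, and does not exclude finding an optimal vertex faster without a proof of optimality.
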